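\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Price of Event-Triggered CPU Scheduling under Dynamic Memory Bandwidth Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agrawal, Mancuso, Pellizzoni and Fohler bound the response time of a workload whose memory budget changes over time, and note that their analysis applies to event-triggered CPU schedulers. We ask how much such schedulers can guarantee in their model, under any analysis. The memory schedule is given, and every core always holds at least a fraction $1/\kappa$ of the bandwidth. We measure the integer speedup needed to match an offline CPU table.

For priority-driven schedulers the answer is $\lceil\sqrt{\kappa-1}\,\rceil$ or one more, already on two cores, and EDF attains the upper value. For deterministic online schedulers that do not know future budgets it is $\Theta(\log\kappa)$ if the number of cores is unrestricted, and $\Omega(\log\kappa/\log\log\kappa)$ on two cores. Even with all budgets known in advance, such schedulers need $\Omega(\log\log\kappa/\log\log\log\kappa)$. In that case $O(\log\log(\kappa\Delta))$ suffices, provided that events are aligned to frames of at least $\lceil\log_2\kappa\rceil+1$ regulation periods and that relative deadlines are at most $\Delta$ frames.
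\end{abstract}

\section{Introduction}

Cores that share a main memory delay one another. Budget-based regulation~\cite{memguard} bounds this delay by limiting the number of transactions that each core may perform in a regulation period. Since memory demand varies, it is attractive to let the budgets vary as well. Agrawal et al.~\cite{ampf} showed how to bound the completion time of a workload under an arbitrary known sequence of budget assignments, called a memory schedule.

Their analysis describes a job, or a whole busy period, by its execution time and its number of memory transactions. It can therefore be combined with rate-monotonic (RM), earliest-deadline-first (EDF) or other event-triggered CPU schedulers. What is lost in this combination has, to our knowledge, not been quantified. Nor is it known whether a finer analysis or a better scheduler could recover the loss.

{\bf Speedup Factors:} we study one core under a given memory schedule. We consider job sets that can be scheduled by a table prepared offline, and ask how much faster the platform must be for an event-triggered scheduler to meet the same deadlines. Under static budgets, no speedup is needed. Under dynamic budgets, we express the answer in terms of a bound $\kappa$ on the ratio of the total bandwidth to the smallest budget.

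Our results are as follows.
\begin{enumerate}
\item The speedup factor of priority-driven scheduling is $\lceil\sqrt{\kappa-1}\,\rceil$ or one more. The lower bound uses two cores and two periodic tasks, and holds for every assignment of priorities to jobs. EDF attains the upper bound (Section~\ref{sec:prio}).
\item The best deterministic online scheduler that does not know future budgets has speedup factor $\Theta(\log\kappa)$. The tight lower bound uses $\kappa^{\Theta(1)}$ cores. On two cores we prove $\Omega(\log\kappa/\log\log\kappa)$ (Section~\ref{sec:blind}).
\item If the memory schedule is known, every deterministic online scheduler still needs speedup $\Omega(\log\log\kappa/\log\log\log\kappa)$ on two cores. We give a scheduler with speedup $O(\log\log(\kappa\Delta))$ for frames of at least $\lceil\log_2\kappa\rceil+1$ periods and relative deadlines of at most $\Delta$ frames (Section~\ref{sec:known}).
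\end{enumerate}
All lower bounds exhibit actual deadline misses in the model, so no refinement of the analysis can remove them.

\section{Background}

Under a static budget assignment, all regulation periods are alike. Each job needs a certain number of them in the worst case, and it does not matter which ones it receives. This is ordinary preemptive scheduling, for which EDF is optimal~\cite{horn}.

Under a dynamic assignment, a period with a small budget is fully useful to a CPU-intensive job and nearly useless to a memory-intensive one. A table can reserve the high-budget periods for the jobs that need them. A priority order cannot do so in general. If the CPU-intensive job has priority, it may occupy the core just when the budget is high. If the memory-intensive job has priority, it keeps the core stalled while the budget is low. An online scheduler can avoid both mistakes, but it must still decide which job has the best claim on a high-budget period, and that depends on the future.

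\section{System Model and Assumptions}

{\bf Regulation Model:} we use the model of~\cite{ampf}. There are $m$ cores and a round-robin memory arbiter. A regulation period has $Q$ slots, each as long as one transaction. The budgets of the cores are positive integers with sum $Q$. Every budget is at least $Q/\kappa$, where $\kappa\ge2$ is a known integer.

Periods are grouped into \emph{frames} of $G$ periods. Budget changes, releases and deadlines occur at frame boundaries, so $G=1$ is the general case. In frame $t$ the budgets are $q_{1,t},\dots,q_{m,t}$, and $q_t$ is the budget of the core under analysis. If this core performs $r$ transactions in a period, its worst-case stall is $I_t(r)=Q-r-e_t(r)$, where
\begin{equation}
e_t(r)=\begin{cases}\sum_{k=1}^m\max(q_{k,t}-r,0)&\text{if } r<q_t,\\ 0&\text{if } r=q_t.\end{cases}
\end{equation}
This is the stall curve of~\cite{ampf}, written in terms of the slots that remain for execution.

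{\bf Workload Model:} job $j$ consists of at most $E_j\ge1$ execution slots and at most $\mu_j\ge0$ transactions, in an unknown order. Its \emph{window} $J_j$ is the interval of frames from its release to its deadline. In a period of frame $t$, the core performs $r\le q_t$ transactions and at most $Q-r$ execution slots. If it has work throughout the period, it performs at least $e_t(r)$ execution slots. Each worst case $(r,e_t(r))$ can occur for a job that has enough work left.

{\bf Scheduler Model:} at each period boundary, the CPU scheduler picks an ordered list of pending jobs. The core runs the first job, and moves to the next one when it completes. A scheduler is \emph{priority-driven} if it always lists all pending jobs according to one fixed total order on the jobs. RM and EDF are examples.

An \emph{online} scheduler is deterministic and learns $E_j$, $\mu_j$ and $J_j$ when $j$ is released. It has \emph{lookahead} if it knows the whole memory schedule. Otherwise it knows only the present and past budgets.

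\begin{definition}[Feasibility and speed]
An instance consists of a memory schedule and a set of jobs. It is \emph{feasible} if there is a table that gives each period to at most one job, inside the window of that job, so that every job completes in every behavior. At \emph{speed} $s\in\{1,2,\dots\}$, every frame holds $sG$ periods, with unchanged budgets.
\end{definition}

The speedup factor of a family of schedulers is the least speed at which it can schedule all feasible instances with a given $\kappa$. The memory schedule is part of the instance and is not redesigned for the faster platform. Our lower bounds hold for every $G$.

\section{Weighted Supply}

We first replace the two demands of a job by one number, counting a transaction as $\rho$ execution slots.

\begin{definition}[Supply]
For an integer $\rho\ge1$, the \emph{supply} of a period in frame $t$ is
\begin{equation}\label{eq:h}
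h_t(\rho)=\min_{r\in\{0,\dots,q_t\}}\big(\rho r+e_t(r)\big).
\end{equation}
The total supply of a set $\mathcal P$ of periods is denoted by $h(\mathcal P,\rho)$.
\end{definition}

\begin{lemma}\label{lm:formula}
Let $T_t(\rho)$ be the sum of the $\min(\rho,m)$ largest budgets in frame $t$. Then $h_t(\rho)=\min(\rho q_t,T_t(\rho))$. In particular,
\begin{equation}\label{eq:hlow}
\min\big(Q,\;q_t+(\rho-1)Q/\kappa\big)\le h_t(\rho)\le Q,
\end{equation}
$h_t(1)=q_t$, and $h_t(\rho)=Q$ for $\rho\ge\kappa$.
\end{lemma}
\begin{IEEEproof}
The choice $r=q_t$ in~\eqref{eq:h} gives $\rho q_t$. For every $r\ge0$ we have $\rho r+\sum_k\max(q_{k,t}-r,0)\ge T_t(\rho)$. Equality holds at $r^*$, the $\rho$-th largest budget, with $r^*=0$ if $\rho>m$. If $r^*<q_t$, the formula follows. Otherwise $T_t(\rho)\ge\rho r^*\ge\rho q_t$, and it follows again. The remaining claims hold because each budget is at least $Q/\kappa$.
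\end{IEEEproof}

Let $n=\lceil\log_2\kappa\rceil+1$. The \emph{class} of a job is the largest $c\in\{0,\dots,n-1\}$ with $2^c\mu\le E$, or $0$ if there is none.

\begin{lemma}\label{lm:job}
Let a job run alone in the periods of $\mathcal P$.
\begin{enumerate}
\item[(a)] If $h(\mathcal P,\rho)\ge E+\rho\mu$ for some $\rho$, the job completes.
\item[(b)] If the job has class $c$ and completes in every behavior, then $h(\mathcal P,2^c)\ge(E+2^c\mu)/3$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If the job has performed $R$ transactions and $Z$ execution slots, call $\rho R+Z$ its \emph{progress}. An unfinished job has progress below $E+\rho\mu$, and has gained at least $h_t(\rho)$ in each of its periods. This proves (a).

For (b), let $\rho=2^c$. If $E<\mu$, then $\rho=1$ and the supply is the total budget, which is at least $\mu\ge(E+\mu)/2$. If $c=n-1$, the supply is $Q|\mathcal P|\ge E\ge(E+\rho\mu)/2$. In the remaining case $\rho\mu\le E<2\rho\mu$. Suppose that $h(\mathcal P,\rho)<\rho\mu$, and let every period realize the minimum in~\eqref{eq:h}. Then $R<\mu$ and $Z<E$ throughout, so the job does not complete. Hence $h(\mathcal P,\rho)\ge\rho\mu>(E+\rho\mu)/3$.
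\end{IEEEproof}

\begin{lemma}\label{lm:edf}
Fix $\rho$, and let EDF schedule a set of jobs in $N_t$ periods of each frame $t$. All deadlines are met if, for every interval $X$ of frames,
\begin{equation}\label{eq:demand}
\sum_{j:\,J_j\subseteq X}(E_j+\rho\mu_j)\le\sum_{t\in X}N_t\,h_t(\rho).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that the first miss occurs at the end of frame $d$. Call a job urgent if it is due by then. Let $a\le d$ be the last frame at whose start all urgent jobs released in earlier frames are complete. Some urgent job is pending throughout each frame of $X=[a,d]$. In all its periods in $X$, EDF is therefore busy with jobs whose windows lie in $X$. Their total progress is at least the right side of~\eqref{eq:demand}. It is also below the left side, because one of them is unfinished. This is a contradiction.
\end{IEEEproof}

{\bf Relation to the Stall Analysis:} the analysis in~\cite{ampf} accepts any workload that satisfies the condition of Lemma~\ref{lm:job}(a) on $W$ periods. Indeed, $I_t(r)\le Q-h_t(\rho)+(\rho-1)r$, and this linear bound also holds for the concave envelope of $I_t$. The stall computed there on any prefix of the $W$ periods is thus at most
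\[
QW-h(\mathcal P,\rho)+(\rho-1)\mu\le QW-E-\mu,
\]
so the computed span never exceeds $W$. Our upper bounds therefore need no stronger stall analysis than that of~\cite{ampf}.

\section{Priority-Driven Scheduling}\label{sec:prio}

\begin{theorem}\label{thm:prio}
If $\kappa\le s^2-s+1$, EDF at speed $s$ schedules every feasible instance. If $\kappa\ge s^2+2$, there is a feasible instance with two cores and two periodic tasks on which every priority-driven scheduler fails at speed $s$. The speedup factor is therefore $\lceil\sqrt{\kappa-1}\,\rceil$ or $\lceil\sqrt{\kappa-1}\,\rceil+1$.
\end{theorem}
\begin{IEEEproof}
{\bf Upper Bound:} we claim that
\begin{equation}\label{eq:sqrt}
Q+(s-1)q_t\le s\,h_t(s).
\end{equation}
The left side is at most $sQ$. It is also at most $s\,(q_t+(s-1)Q/\kappa)$, because
\[
q_t+s(s-1)Q/\kappa\ge(s^2-s+1)Q/\kappa\ge Q.
\]
So~\eqref{eq:sqrt} follows from~\eqref{eq:hlow}.

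Let a feasible table give the periods $\mathcal P_j$ to job $j$. They contain at least $E_j+\mu_j$ slots, and their budgets sum to at least $\mu_j$. By~\eqref{eq:sqrt}, $E_j+s\mu_j\le s\,h(\mathcal P_j,s)$. The sets $\mathcal P_j$ are disjoint, so~\eqref{eq:demand} holds with $\rho=s$ and $N_t=sG$.

{\bf Lower Bound:} let $m=2$ and $Q=\kappa$. A \emph{block} is one high frame with $q_t=Q-1$, followed by $s$ low frames with $q_t=1$. The memory schedule repeats this block. Let $N=sQ+1$. Two tasks start together and have deadlines equal to their periods:
\begin{itemize}
\item $\tau_C$ has a period of one block, $E=sGQ$ and $\mu=0$;
\item $\tau_M$ has a period of $N$ blocks, $E=G$ and $\mu=G(N(Q-1)-1)$.
\end{itemize}
The table gives the low frames to $\tau_C$ and the high frames to $\tau_M$. It is feasible by Lemma~\ref{lm:job}(a), with $\rho=\kappa$ and $\rho=1$ respectively.

Suppose that a priority order meets all deadlines at speed $s$. Consider a block at whose end the first job of $\tau_M$ is still pending. The job of $\tau_C$ in this block must have the higher priority, or it would never run. It then fills all $sG$ high periods, and $\tau_M$ performs at most $s^2G$ transactions in the block. In the block in which it completes, $\tau_M$ can perform at most $sG(Q-1)$ more than that. Since $s^2\le Q-2$, its total is at most
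\[
G\big(Ns^2+s(Q-1)\big)\le G\big(N(Q-1)-s-1\big)<\mu,
\]
a contradiction.
\end{IEEEproof}

{\bf Example:} if budgets may fall to $1\%$ of the bandwidth, the factor is $10$ or $11$. The experiments in~\cite{ampf} use $Q=41666$. If all positive budgets are allowed on that platform, the factor is exactly $205$.

\section{Online Scheduling without Lookahead}\label{sec:blind}

Separating the classes reduces the square root to a logarithm.

\begin{theorem}\label{thm:classes}
An online scheduler without lookahead schedules every feasible instance at speed $3n=3\lceil\log_2\kappa\rceil+3$.
\end{theorem}
\begin{IEEEproof}
Give each class $3G$ periods of every frame, and use EDF within the class. Applied to a feasible table, Lemma~\ref{lm:job}(b) gives~\eqref{eq:demand} for class $c$ with $\rho=2^c$ and $N_t=3G$.
\end{IEEEproof}

For $\kappa=41666$ this speed is $51$. For small $\kappa$, the bound for EDF is better. We now show that Theorem~\ref{thm:classes} is optimal up to a constant factor, starting with a slightly weaker bound that needs only two cores.

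\subsection{Two Cores}\label{sec:stair}

Fix integers $b\ge2$ and $K\ge1$, and let $m=2$ and $Q=4b^K$. A frame has \emph{level} $k\in\{0,\dots,K\}$ if $q_t=2b^k$. A job has \emph{type} $k\in\{1,\dots,K\}$ if $E=GQ/2$ and $\mu=Gb^k$.

One frame of level at least $k$ completes a job of type $k$. To see this, take $\rho=2b^{K-k}$. Then $h_t(\rho)=Q$ and $E+\rho\mu=GQ$, so Lemma~\ref{lm:job}(a) applies.

Our memory schedules begin with a \emph{top phase} of level-$K$ frames. A \emph{staircase} of $K$ frames with levels $1,\dots,K$ follows. Jobs of type $k$ are due at the end of the $k$-th frame of the staircase. When run by the online scheduler, every job performs all its execution slots before its first transaction.

\begin{theorem}\label{thm:two}
If $\kappa\ge2(4s)^{2s+1}$, every online scheduler without lookahead fails at speed $s$ on some feasible two-core instance.
\end{theorem}
\begin{IEEEproof}
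Let $b=4s$ and $K=2s+1$. The top phase is one frame, at whose start one job of each type is released. The scheduler has $sGQ$ slots in this frame, so at most $2s$ jobs finish their execution slots. Some job, say of type $k$, has therefore performed no transaction.

Now lower the $k$-th frame of the staircase to level $0$. The instance is feasible: the table gives the top frame to type $k$, and every other job its frame of the staircase. But the staircase allows the scheduler only
\[
2sG\sum_{i=0}^{k-1}b^i<4sGb^{k-1}=Gb^k
\]
transactions before the deadline of type $k$.
\end{IEEEproof}

\subsection{Many Cores}

With many cores, the budgets of the \emph{other} cores can shape the supply. We use this to single out one job while revealing its identity only one bit at a time.

\begin{theorem}\label{thm:many}
Let $K=2^L$ and $\kappa\ge2^{4K+1}$. Every online scheduler without lookahead fails at any speed $s\le K/400$ on some feasible instance with $2^{4K}$ cores and $K$ jobs that share one window. Hence the speedup factor without lookahead is $\Theta(\log\kappa)$ when the number of cores is unrestricted.
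\end{theorem}
\begin{IEEEproof}
{\bf Budgets:} let $m=4^{2K}$ and $Q=2m$. For a nonempty set $V\subseteq\{0,\dots,K-1\}$, define
\[
\phi_V(\rho)=\min_{v\in V\cup\{2K\}}\big(2^{2K+v}+\rho\,2^{2K-v}\big).
\]
At $\rho=4^k$, the term for $v$ equals $2^{2K+k}(2^{v-k}+2^{k-v})$. In particular, $\phi_V(m)=Q$.

Give the core under analysis the budget $\phi_V(1)$. Give the other cores the budgets $\phi_V(i)-\phi_V(i-1)$ for $2\le i\le m$. The function $\phi_V$ is concave, has slopes at least $1$, and is positive at $0$. These budgets are thus nonincreasing positive integers with sum $Q$. By Lemma~\ref{lm:formula}, the supply is $\phi_V(\rho)$ for $1\le\rho\le m$.

{\bf Jobs:} let $\Lambda>2K4^KQ$ be a multiple of $2^KG$. Job $k\in\{0,\dots,K-1\}$ has $E_k=\Lambda2^{2K+k-1}$ and $\mu_k=E_k/4^k$. We measure its progress with $\rho=4^k$, so that $E_k+\rho\mu_k=2E_k$. If $d$ is the distance from $k$ to $V$, then $d<2K-k$, and a period supplies
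\begin{equation}\label{eq:saw}
\phi_V(4^k)=\frac{2E_k}{\Lambda}\,(2^d+2^{-d}).
\end{equation}

{\bf Memory Schedule:} choose a job $k^*$. There are stages $i=0,\dots,L+1$. Stage $i$ uses the budgets for
\[
V_i=\{k:\ k\equiv k^* \pmod{2^i}\}.
\]
At speed $1$ it has $\Lambda2^{i-d_i}$ periods, where $d_i=\lfloor2^{i-2}\rfloor$. Every window is the whole schedule.

The table gives stage $0$ to $k^*$, which suffices by~\eqref{eq:saw}. It gives stage $i\ge1$ to the jobs with $d_i<|k-k^*|\le2^{i-1}$. There are at most $2^i$ of them. Each is at distance $|k-k^*|>d_i$ from $V_i$, so $\Lambda2^{-d_i}$ periods complete it. Every job is covered, and the instance is feasible.

{\bf Behavior:} when job $k$ heads the list, let $r$ be the least minimizer in~\eqref{eq:h} for $\rho=4^k$. If the job has more than $r$ transactions and more than $e_t(r)$ execution slots left, the period realizes $(r,e_t(r))$. Otherwise we use any legal behavior, chosen by a fixed rule that does not depend on future budgets.

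The run up to the end of stage $i$ then depends only on $k^*\bmod2^i$. Choose $k^*$ uniformly at random. Given this residue, $k^*$ is uniform on $V_i$, and $|V_i|\ge K/2^i$. The expected number of periods in which $k^*$ heads the list is therefore at most
\[
\frac{s\Lambda}{K}\sum_{i\ge0}2^{2i-d_i}<\frac{50s\Lambda}{K}\le\frac{\Lambda}{8}.
\]
Here the first six terms of the sum are $1,4,8,16,16,4$, and the rest sum to less than $1$. Fix a $k^*$ that heads at most $\Lambda/8$ periods.

By~\eqref{eq:saw}, these periods have total supply at most $E_{k^*}/2$. In any other period, $k^*$ runs only after another job completes. There are fewer than $K$ such periods, and together they give progress at most $K4^KQ<E_{k^*}/2$. By induction over the periods, the minimizer is realized whenever $k^*$ heads the list, and its progress stays below $E_{k^*}=4^{k^*}\mu_{k^*}$. So $k^*$ misses its deadline.

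The last claim follows by taking the largest admissible $K$ and using Theorem~\ref{thm:classes}.
\end{IEEEproof}

\section{Online Scheduling under a Known Memory Schedule}\label{sec:known}

We now give the scheduler the whole memory schedule, as in a system with time-triggered budgets. Only future releases are hidden. No constant speed suffices even then.

\begin{theorem}\label{thm:cup}
Let $K=(4s)^{8s}$ and $\kappa\ge2^K$. There is a two-core memory schedule of at most $2K$ frames under which every online scheduler with lookahead fails at speed $s$ on some feasible job set. The speedup factor is thus $\Omega(\log\log\kappa/\log\log\log\kappa)$.
\end{theorem}
\begin{IEEEproof}
Use the construction of Section~\ref{sec:stair} with $b=2$. The smallest budget is $4=Q/2^K$. The top phase consists of rounds $i=0,\dots,8s-1$, and round $i$ has $K/(4s)^{i+1}$ frames. The releases follow the shrinking-set strategy used for switch queues~\cite{barnoy}.

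The \emph{backlog} of a type is the number of execution slots that its released jobs have left, in units of $GQ/2$. Let $A_0$ be the set of all types. At the start of round $i$, release one job of each type in $A_i$. At its end, let $A_{i+1}$ consist of the $|A_i|/(4s)$ types in $A_i$ with the largest backlogs.

The job set is feasible. Round $i$ has $|A_{i+1}|$ frames, and the table uses them for the new jobs with types in $A_{i+1}$. The new job of a type in $A_i\setminus A_{i+1}$ receives its frame of the staircase. This happens at most once for each type.

In round $i$, the scheduler removes at most $2s|A_{i+1}|=|A_i|/2$ units of backlog. The average backlog over $A_i$ thus grows by at least $1/2$, and passing to $A_{i+1}$ does not reduce it. After the last round, some type $k$ has backlog at least $4s$. At least $4s$ of its jobs have performed no transaction, and they need $4sG2^k$ transactions. Before their deadline, the staircase allows only $sG(2^{k+2}-4)$.
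\end{IEEEproof}

The next theorem matches this bound up to a factor $O(\log\log\log\kappa)$ when $G\ge n$ and windows have length polynomial in $\kappa$.

\begin{theorem}\label{thm:upper}
Assume $G\ge n$, and let $\Delta\ge2$ be a known bound on the number of frames in a window. An online scheduler with lookahead schedules every feasible instance at speed $O(\log\log(\kappa\Delta))$.
\end{theorem}

The scheduler first rescales time and arranges the windows in trees. It then lets each job buy the time that is cheapest for its class, at prices that grow exponentially with the load. A small fixed share for every class covers the overloaded parts.

\subsection{Rescaling Time}\label{sec:clock}

Partition time into blocks of $H=2\Delta$ frames in two ways, offset by $\Delta$. Every window lies in a block of one partition, and we assign its job to such a block. At the cost of doubling the speed, it suffices to treat one block.

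For class $c$, let $f_c(t)=G\,h_t(2^c)$. By~\eqref{eq:hlow}, any two values of $f_c$ are within a factor $\kappa$. A job of class $c$ has \emph{size} $p_j=(E_j+2^c\mu_j)/3$. We write $f_c(J)$ for the sum of $f_c$ over an interval $J$ of frames, and likewise $w(J)$ below.

\begin{lemma}\label{lm:clock}
Let $M=2n(1+2\ln(\kappa H))$. There are weights $w(t)\ge1$ with sum at most $2H$, depending only on the memory schedule, such that for every class $c$, every interval $J$ of frames and every $t\in J$,
\[
f_c(t)/w(t)\le M\,f_c(J)/w(J).
\]
\end{lemma}

The proof is in the Appendix. Place the frames in order on the real line, as half-open intervals of lengths $w(t)$. From now on, $|\cdot|$ denotes length on this line. Let $g_c=f_c(t)/w(t)$ on frame $t$, and let $F_c(X)=\int_Xg_c$. For every window $J$,
\begin{equation}\label{eq:flat}
g_c\le M\,F_c(J)/|J|\quad\text{on } J.
\end{equation}

Let $B$ be the least odd integer with $B\ge8M(n+1)$. We use two grids, whose points of \emph{rank} $k\in\mathbb Z$ are $B^k\mathbb Z$ and $B^k(\mathbb Z+\frac12)$. Since $B$ is odd, in each grid every point of rank $k+1$ also has rank $k$. A \emph{cell} of rank $k$ is a half-open interval between consecutive points of that rank.

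For job $j$, choose $k$ with $B^{k-1}\le2|J_j|<B^k$. Then $1\le k\le D$, where $D=1+\lfloor\log_B(4H)\rfloor$. The window contains at most one point of rank $k$ of the two grids together. It therefore lies in a cell $U_j$ of rank $k$ in one grid, and
\begin{equation}\label{eq:cell}
|U_j|\le2B|J_j|.
\end{equation}
The \emph{trimmed window} $J'_j$ is the union of the cells of rank $k-2$ of that grid that lie in $J_j$. Trimming removes length at most $2B^{k-2}\le4|J_j|/B$.

\subsection{The Pricing Algorithm}

Divide the jobs into four groups, by their grid and the parity of their rank. The groups are priced independently. The \emph{nodes} of a group are the cells of its grid that meet the block and have a rank in $\{1,\dots,D\}$ of its parity. They form a forest under inclusion.

Let $\eta=1/24$ and $\delta=1/(4D)$. A price function $\pi$ starts at $1$ everywhere. We sweep the line from left to right and process two kinds of events.
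\begin{itemize}
\item \emph{Open node $U$}, at its left end. Add $\frac{\delta}{|U|}\int_U\pi$ to the price at every point of $U$.
\item \emph{Place job $j$} of class $c$, at the left end of $J'_j$. On $J'_j$, define its load
\[
\ell_j=\eta^{-1}\max\big(0,\ \ln(\alpha_jg_c/\pi)\big),
\]
with $\alpha_j>0$ chosen so that $\int\ell_jg_c=p_j$. Such an $\alpha_j$ exists by continuity. Elsewhere $\ell_j=0$. Multiply $\pi$ by $e^{\eta\ell_j}$.
\end{itemize}
Events at the same point are processed in order of decreasing rank, with openings before placements of the same rank.

For a node $U$, let $\ell_U$ be the sum of $\ell_j$ over the jobs of its group with $U_j\subseteq U$. Let $S\ge24$ be the least integer with
\begin{equation}\label{eq:S}
16MBD^2\,Se^{-\eta S}\le1/n.
\end{equation}
Then $S=O(\log(nMBD))=O(\log\log(\kappa\Delta))$. Let $\tilde\ell_j=\ell_j$ where $\ell_{U_j}\le S$, and $\tilde\ell_j=0$ elsewhere. Summing over all four groups, define
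\[
Y_c=\frac4n+\sum_{j\text{ of class }c}\tilde\ell_j,
\]
and let $\bar Y_c(t)$ be its average over frame $t$. The scheduler gives class $c$ exactly $\lceil3G\bar Y_c(t)\rceil$ periods of frame $t$, and uses EDF within the class.

This is an online rule. The loads on frame $t$ depend only on jobs whose trimmed windows begin before its right end. Since releases occur at frame boundaries, all these jobs are known when the frame starts.

\subsection{Proof of Correctness}

Lemma~\ref{lm:trim} shows that trimming costs a constant factor. Lemma~\ref{lm:tail} shows that large loads are rare inside every node.

\begin{lemma}\label{lm:trim}
For a feasible instance there are functions $y^*_j\ge0$, supported on $J'_j$, such that $\sum_jy^*_j\le6$ and $\int y^*_jg_c=p_j$ for every job $j$ of class $c$.
\end{lemma}
\begin{IEEEproof}
On each frame, let $y_c$ be the fraction of the periods that a feasible table gives to class $c$. Let $\sigma_c$ be the measure with density $(y_c+1/n)g_c$, which lies between $g_c/n$ and $(n+1)g_c/n$. For a job of class $c$, \eqref{eq:flat} gives
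\[
\sigma_c(J_j\setminus J'_j)\le\frac{n+1}{n}\cdot\frac{4M}{B}\,F_c(J_j)\le\frac12\,\sigma_c(J_j).
\]
Thus $\sigma_c(J_j\setminus J'_j)\le\sigma_c(J'_j)$.

Take any interval $X$ and the jobs of class $c$ with $J'_j\subseteq X$. Their original windows extend beyond $X$ by measure at most $\sigma_c(X)$ on each side. By Lemma~\ref{lm:job}(b), the table supplies at least $p_j$ to each of them within its window. Their total size is therefore at most $3\sigma_c(X)$.

A preemptive processor can complete a job set whenever every interval has capacity at least the total size of the jobs whose windows it contains~\cite{horn}. Apply this to the trimmed windows, with capacity measured by $3\sigma_c$. We obtain functions $y_j^*$ whose sum over class $c$ is at most $3(y_c+1/n)$. Summing over the classes gives $6$.
\end{IEEEproof}

\begin{lemma}\label{lm:tail}
Every node $U$ satisfies $\int_Ue^{\eta\ell_U}\le8D|U|$.
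\end{lemma}
\begin{IEEEproof}
After $U$ is opened, only events of $U$ and its descendants change prices on $U$. Indeed, the ancestors of $U$ have already been opened. A job of a proper ancestor has rank at least two more than $U$, so its trimmed window starts at a grid point of the rank of $U$. That job is either placed before $U$ is opened, or has its trimmed window to the right of $U$.

Let $\pi^\infty$ be the final price function. Let $P$ be the value of $\int_U\pi$ just before $U$ is opened, and let $P'=\int_U\pi^\infty$. Prices never decrease, and nodes of equal rank are disjoint. The openings of $U$ and its descendants thus add at most $\delta DP'=P'/4$ to the integral.

Placing job $j$ leaves a price of at least $\alpha_jg_c$ on $J'_j$, with equality where $\ell_j>0$. It therefore adds
\[
\int\alpha_jg_c\,(1-e^{-\eta\ell_j})\le\eta\,\alpha_jp_j
=\eta\int y^*_j\alpha_jg_c\le\eta\int y^*_j\pi^\infty .
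\]
By Lemma~\ref{lm:trim}, the placements of $U$ and its descendants add at most $6\eta P'=P'/4$. Hence $P'\le2P$.

Just after $U$ is opened, its prices are at least $\delta P/|U|$. So $\pi^\infty\ge(\delta P/|U|)\,e^{\eta\ell_U}$ on $U$. Integrating proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
{\bf Speed:} fix a group and a point $x$. The nodes containing $x$ form a chain, along which $\ell_U(x)$ grows with $U$. The sum of $\tilde\ell_j(x)$ over the group equals $\ell_U(x)$ for the largest of these nodes with $\ell_U(x)\le S$, and is zero if there is none. Hence $\sum_cY_c\le4S+4$. A frame needs at most $G(12S+12)+n\le G(12S+13)$ periods. With the two partitions into blocks, speed $24S+26$ suffices.

{\bf Deadlines:} let
\[
\gamma_j=\frac{2MB}{|U_j|}\int(\ell_j-\tilde\ell_j).
\]
By~\eqref{eq:flat} and~\eqref{eq:cell}, $\int(\ell_j-\tilde\ell_j)g_c\le\gamma_jF_c(J_j)$, and so
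\begin{equation}\label{eq:makeup}
\int_{J_j}(\tilde\ell_j+\gamma_j)\,g_c\ge p_j.
\end{equation}
For $z>S\ge1/\eta$ we have $z\le Se^{-\eta S}e^{\eta z}$. For every node $U$, Lemma~\ref{lm:tail} then gives
\[
\sum_{j:\,U_j=U}\gamma_j\le\frac{2MB}{|U|}\int_{\{\ell_U>S\}}\ell_U\le16MBD\,Se^{-\eta S}.
\]
A point lies in at most $D$ nodes of each group. By~\eqref{eq:S}, the $\gamma_j$ of all jobs whose windows contain it sum to at most $4/n$. For an interval $X$ of frames, summing~\eqref{eq:makeup} over the jobs of class $c$ with $J_j\subseteq X$ yields
\[
\sum_jp_j\le\int_XY_c\,g_c=\sum_{t\in X}\bar Y_c(t)\,G\,h_t(2^c).
\]
Multiplying by $3$ gives~\eqref{eq:demand} for class $c$, and Lemma~\ref{lm:edf} completes the proof.
\end{IEEEproof}

\section{Related Work}

MemGuard~\cite{memguard} enforces per-core budgets with performance counters. Mancuso et al.~\cite{mancuso} analyze static budgets that are known for all cores. Awan et al.~\cite{awan} treat EDF and servers with uneven budgets. The closest work is~\cite{ampf}, from which we take the model and the stall curve. These works give schedulability analyses and ways to choose budgets, whereas we bound what any CPU scheduler can achieve once the budgets are chosen.

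DNA~\cite{dna} and Rasco~\cite{rasco} reallocate shared resources over time by heuristics. Bondar et al.~\cite{bondar} formulate dynamic allocation as an optimal control problem with one task per core and known release times, leaving several tasks per core to future work. We know of no earlier speedup bound for CPU scheduling under a given dynamic memory schedule.

Speed augmentation is due to Kalyanasundaram and Pruhs~\cite{kp}, and was applied to hard deadlines by Phillips et al.~\cite{pstw}. Service rates that depend on both job and time arise on wireless channels, where EDF is known not to be optimal in general~\cite{shakkottai}, and in~\cite{bender}. Anand et al.~\cite{anand} study maximum flow time on unrelated machines with extra speed. Lower bounds for arbitrary rates do not carry over to our setting, where all rates must come from budget vectors.

Several ingredients of our proofs are borrowed. The adversary of Theorem~\ref{thm:two}, which rescues every job but one, is familiar from online max-min allocation~\cite{kawase}. That of Theorem~\ref{thm:cup} follows~\cite{barnoy}. Exponential prices come from online load balancing~\cite{aspnes}; applied directly, with frames as machines, they give a bound logarithmic in $\Delta$. The step that opens a node adapts the fixed-share rule~\cite{herbster}, and shifted grids are a standard device. Lemma~\ref{lm:clock} uses the iteration of Rubio de Francia~\cite{rubio}.

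\section{Conclusion}

Under a given dynamic memory schedule, priority-driven CPU scheduling can lose a factor of about $\sqrt\kappa$ against a table, and no analysis can recover it. Separating jobs by memory intensity reduces the loss to $O(\log\kappa)$. This order is optimal without lookahead when the number of cores is unrestricted. Under the frame assumptions of Theorem~\ref{thm:upper}, lookahead reduces the loss to $O(\log\log(\kappa\Delta))$, but it cannot make it constant.

Two gaps remain: a factor $\log\log\kappa$ on two cores without lookahead, and a factor $\log\log\log\kappa$ with lookahead and polynomially long windows. We also do not know whether Theorem~\ref{thm:upper} holds for $G=1$. The constants in Theorems~\ref{thm:two}--\ref{thm:upper} are large, so those results describe growth rates rather than the values on present platforms.

\begin{thebibliography}{99}
\bibitem{memguard} H. Yun, G. Yao, R. Pellizzoni, M. Caccamo, and L. Sha, ``MemGuard: Memory bandwidth reservation system for efficient performance isolation in multi-core platforms,'' in \emph{RTAS}, 2013.
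\bibitem{ampf} A. Agrawal, R. Mancuso, R. Pellizzoni, and G. Fohler, ``Analysis of dynamic memory bandwidth regulation in multi-core real-time systems,'' in \emph{RTSS}, 2018. arXiv:1809.05921.
\bibitem{horn} W. A. Horn, ``Some simple scheduling algorithms,'' \emph{Naval Research Logistics Quarterly}, vol. 21, 1974.
\bibitem{barnoy} A. Bar-Noy, A. Freund, S. Landa, and J. Naor, ``Competitive on-line switching policies,'' \emph{Algorithmica}, vol. 36, 2003.
\bibitem{mancuso} R. Mancuso, R. Pellizzoni, N. Tokcan, and M. Caccamo, ``WCET derivation under single core equivalence with explicit memory budget assignment,'' in \emph{ECRTS}, 2017.
\bibitem{awan} M. A. Awan et al., ``Uneven memory regulation for scheduling IMA applications on multi-core platforms,'' \emph{Real-Time Systems}, vol. 55, no. 2, pp. 248--292, 2019.
\bibitem{dna} R. Gifford, N. Gandhi, L. T. X. Phan, and A. Haeberlen, ``DNA: Dynamic resource allocation for soft real-time multicore systems,'' in \emph{RTAS}, 2021.
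\bibitem{rasco} A. Eisenklam et al., ``Rasco: Resource allocation and scheduling co-design for DAG applications on multicore,'' \emph{ACM Trans. Embedded Computing Systems}, vol. 24, no. 5s, 2025.
\bibitem{bondar} G. A. Bondar, A. Eisenklam, R. C. Sarker, L. T. X. Phan, and A. Halder, ``Optimal dynamic resource allocation for multicore real-time systems,'' arXiv:2610.05530, 2026.
\bibitem{kp} B. Kalyanasundaram and K. Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol. 47, 2000.
\bibitem{pstw} C. A. Phillips, C. Stein, E. Torng, and J. Wein, ``Optimal time-critical scheduling via resource augmentation,'' in \emph{STOC}, 1997.
\bibitem{shakkottai} S. Shakkottai and R. Srikant, ``Scheduling real-time traffic with deadlines over a wireless channel,'' \emph{Wireless Networks}, vol. 8, 2002.
\bibitem{bender} M. A. Bender, R. Clifford, and K. Tsichlas, ``Scheduling algorithms for procrastinators,'' arXiv:cs/0606067, 2006.
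\bibitem{anand} S. Anand, K. Bringmann, T. Friedrich, N. Garg, and A. Kumar, ``Minimizing maximum (weighted) flow-time on related and unrelated machines,'' \emph{Algorithmica}, 2017.
\bibitem{kawase} Y. Kawase and H. Sumita, ``Online max-min fair allocation,'' in \emph{SAGT}, 2022.
\bibitem{aspnes} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, ``On-line routing of virtual circuits with applications to load balancing and machine scheduling,'' \emph{J. ACM}, vol. 44, 1997.
\bibitem{herbster} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol. 32, 1998.
\bibitem{rubio} J. L. Rubio de Francia, ``Factorization theory and $A_p$ weights,'' \emph{American Journal of Mathematics}, vol. 106, 1984.
\end{thebibliography}

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lm:clock}]
Let $[t,u]$ be the smallest interval of frames that contains $t$ and $u$. Define the nonnegative $H\times H$ matrix
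\[
\Gamma(t,u)=\sum_{c=0}^{n-1}\frac{f_c(t)}{f_c([t,u])}.
\]
Fix $c$ and $u$. Since $1-1/z\le\ln z$,
\[
\sum_{t>u}\frac{f_c(t)}{f_c([u,t])}\le\sum_{t>u}\ln\frac{f_c([u,t])}{f_c([u,t-1])}\le\ln(\kappa H).
\]
The terms with $t<u$ obey the same bound, and the term $t=u$ equals $1$. Every column of $\Gamma$ thus has sum at most $M/2$.

It follows that $w=\sum_{i\ge0}(\Gamma/M)^i\mathbf 1$ converges, has entries at least $1$, and has sum at most $2H$. Moreover, $\Gamma w=M(w-\mathbf 1)\le Mw$. If $t,u\in J$, then $[t,u]\subseteq J$. For $t\in J$ we therefore obtain
\[
Mw(t)\ge\sum_{u\in J}\Gamma(t,u)\,w(u)\ge\frac{f_c(t)\,w(J)}{f_c(J)},
\]
which is the claim.
\end{IEEEproof}

\end{document}
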